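# Scenario lattices with bridge interpolation: sharp error rates for $L^1$-Lipschitz costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiscale stochastic optimization, a Markov process in $\mathbb R^d$ is replaced by a scenario lattice at the decision times and by its own bridges in between. We ask how accurate such a model can be with $n$ nodes per stage. For a fixed horizon and costs that are Lipschitz in the $L^1$ norm of the path, we determine the order of the smallest worst-case error in the optimal value. For uniformly elliptic diffusions with $C_b^\infty$ coefficients, it is $n^{-3/d}$ if all decisions are made at the outset and $n^{-2/d}$ if decisions are made at every stage. For Lévy processes with finite moments and either a nondegenerate Gaussian part or suitably regular jumps, the two orders are $h/K(h)$ and $h^2\int_h^1 dr/(r^2K(r))$. Here $h=n^{-1/d}$, and $K$ is an explicit function of the Lévy triplet. One randomized lattice construction attains both orders. In all these models except the compound Poisson one, both errors are of smaller order than the nested distance.

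**Keywords** Stochastic programming · Scenario lattice · Diffusion bridge · Lévy bridge · Multiple time scales · Nested distance · Minimax rate

## 1 Introduction

A lattice with $n$ nodes per stage locates a point of $\mathbb R^d$ only to within about $h=n^{-1/d}$. The effect on an optimization problem depends on how the problem uses the process:

- *Multistage problems* Costs depend on the states at the decision times. An example is a sequence of trades at spot prices.
- *Multiperiod problems* Costs accrue along the path, and all decisions are made at time zero. An example is a fixed supply contract.
- *Multiscale problems* Costs accrue along the path, and decisions are made at every stage. An example is a plant with weekly operating plans.

Glanzer and Pflug [9] introduced the third class. They proposed to discretize the process at the decision times only and to join consecutive nodes by bridges of the original process. Their convergence theorem concerns the first class, and the bridges serve to keep the two time scales consistent. We ask whether the bridges also improve the order of accuracy, and how this depends on the process.

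The answer is governed by a function $K$ such that the process needs a time of about $1/K(r)$ to spread over a distance $r$. For a fixed horizon, $L^1$-Lipschitz costs and the models specified in Sect. 2.1, the smallest worst-case errors for multiperiod and multiscale problems have the orders

$$\varepsilon(h)=\frac{h}{K(h)}\qquad\text{and}\qquad \bar\varepsilon(h)=h^2\int_h^1\frac{dr}{r^2K(r)},\tag{1}$$

respectively. Table 1 lists examples. Informally, a path that must meet a grid of mesh $h$ is displaced by $h$, but only for a time $1/K(h)$. This explains the first order. A decision maker who acts at a node can also fit the action to the grid, which leads to the second.

**Table 1** Orders of the optimal errors, with $h=n^{-1/d}$

| Model | $K(r)$ | Multiperiod | Multiscale |
|---|---|---|---|
| Brownian motion, Vašíček model, Merton log-price | $r^{-2}$ | $h^3$ | $h^2$ |
| Tempered stable, $1<\alpha<2$ | $r^{-\alpha}$ | $h^{1+\alpha}$ | $h^2$ |
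| Normal inverse Gaussian | $r^{-1}$ | $h^2$ | $h^2\log(1/h)$ |
| Tempered stable, $0<\alpha<1$; inverse Gaussian ($\alpha=1/2$) | $r^{-\alpha}$ | $h^{1+\alpha}$ | $h^{1+\alpha}$ |
| Gamma or variance gamma, shape $>1$ per period | $\log(1/r)$ | $h/\log(1/h)$ | $h/\log(1/h)$ |
| Compound Poisson, normal or exponential jumps | $1$ | $h$ | $h$ |

The usual error analysis of scenario models uses the nested distance [16]. It gives the order $n^{-1/d}$ for $n$ successors per node; see Pflug and Pichler [17] for a recent account. This order is sharp for Lipschitz terminal costs [10]. Second-order bounds are known for the quadrature of convex functions [11,12] and for recursive quantization with smooth test functions [15]. The closest work on bridges is that of Corlay [3]. He quantizes finitely many Karhunen–Loève coordinates of a Gaussian semimartingale, keeps the conditional law given these coordinates, and bounds the resulting error through the quantization error. We are not aware of earlier results giving the orders (1), or of lower bounds for lattices with bridge interpolation.

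The paper makes three contributions. The first is a smoothing estimate, which shows that path expectations depend more regularly on the start and end points than the cost does on the path. The second is a lattice that exploits this estimate for all problems at once, without convexity or additivity of the cost. The third is a pair of matching lower bounds.

Several tools come from elsewhere. Transition probabilities obtained by normalizing a quadrature rule go back to Tauchen and Hussey [22], and random grid shifts to Cranley and Patterson [4]. We use the polynomial reproduction property of Strang and Fix [21]. Freezing a path over a short interval to gain smoothness follows [5,14]. Extracting coin tosses from jumps is the idea behind Mineka's coupling [13,20]. The function $K$ is the drift-free part of Pruitt's function [18].

Section 2 constructs the lattice and bounds its error under a smoothing property. Section 3 proves that property for diffusion and jump models. Section 4 contains the lower bounds, the main theorem and a comparison with other approaches. Section 5 states the limits of the results.

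## 2 Scenario lattices for the decision stages

### 2.1 Models and error criteria

Fix an integer horizon $T\ge2$ and a starting point $x_0\in\mathbb R^d$. Write $\langle y\rangle=(1+|y|^2)^{1/2}$, and let $\|\omega\|=\int|\omega_s|\,ds$ be the $L^1$ norm of a path on its interval of definition. Constants in $\lesssim$ and $\asymp$ may depend on the model, $x_0$ and $T$. They never depend on the mesh, the lattice or the optimization problem.

The uncertainty process $\xi$ belongs to one of five classes. The first is:

- **(D)** $d\xi=\mu(\xi)\,dt+\sigma(\xi)\,dW$, with $\sigma\sigma^\top$ uniformly positive definite. Either $\mu$, $\sigma$ and all their derivatives are bounded, or $\mu$ is affine and $\sigma$ is constant. We put $K(r)=r^{-2}$.

In the other classes, $\xi=x+X$ for a Lévy process $X$ with finite moments of all orders, arbitrary drift, covariance matrix $\Sigma$ and Lévy measure $\Pi$. We put

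$$K(r)=\frac{\operatorname{tr}\Sigma}{r^2}+\int\Big(1\wedge\frac{|z|^2}{r^2}\Big)\,\Pi(dz).$$

- **(L1)** $\Sigma$ is positive definite.
- **(L2)** $\Sigma=0$, $K(r)\gtrsim r^{-\delta}$ near zero for some $\delta>0$, and $\Pi$ has a density $\nu$ with
$$\int\min\{\nu(z),\nu(z+a)\}\,dz\gtrsim K(|a|)\quad\text{for small }a\ne0.\tag{2}$$
- **(L3)** $d=1$ and, up to drift, $X$ is a gamma process with shape $\theta>1$ per unit time, possibly minus an independent gamma process.
- **(L4)** Up to drift, $X$ is a nonzero compound Poisson process whose jump density $f$ satisfies
$$\int\langle z\rangle^9|f(z+a)-f(z)|\,dz\lesssim|a|\quad\text{for }|a|\le1.\tag{3}$$

In (L3) we have $K(r)\asymp\log(1/r)$ near zero, and (2) holds as well. In all classes the standard estimates

$$\mathbb E_x\langle\xi_t\rangle^q\lesssim\langle x\rangle^q,\qquad \mathbb E_x|\xi_t-\xi_s|^2\lesssim\langle x\rangle^2|t-s|,\qquad \mathbb E|\xi^x_t-\xi^y_t|\lesssim|x-y|\tag{4}$$

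hold for $s,t\le T$ and each fixed $q\ge0$. Here $\xi^x$ and $\xi^y$ start at $x$ and $y$ and share the same noise.

The function $K$ is continuous and nonincreasing, and $r^2K(r)$ is nondecreasing. Hence $\varepsilon$ is increasing, and for $r\le r'\le1/2$,

$$r^3\lesssim\varepsilon(r)\le2\bar\varepsilon(r),\qquad r^2\lesssim\bar\varepsilon(r),\qquad \frac{\varepsilon(r')}{\varepsilon(r)}\le\Big(\frac{r'}r\Big)^3,\qquad \frac{\bar\varepsilon(r')}{\bar\varepsilon(r)}\le\Big(\frac{r'}r\Big)^2.\tag{5}$$

Let $\mathbb P$ be the law of $\xi$ on $[0,T]$ started at $x_0$. Let $P_x$ be its law on $[0,1]$ started at $x$, and let $P_{x,y}$ be the bridge from $x$ to $y$. In (D) we use the bridges defined by the transition densities. In the Lévy case we use any version that is invariant under cyclic shifts of the increments. Such a version exists, since one can average over the shifts.

Put $P_x^\circ=P_x$, except in (L4), where $P_x^\circ$ is the restriction of $P_x$ to paths with at least one jump. The remainder $P_x-P_x^\circ$ is then a multiple of one bridge, a straight line. Under $P_x^\circ$ the endpoint has a density $p(x,\cdot)$; for (L2) and (L3), see [19, Thm. 27.7]. Thus

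$$P_x^\circ=\int\beta_x(y)\,dy,\qquad \beta_x(y):=p(x,y)P_{x,y}.$$

**Definition 2.1** (*Bridge lattice*) A lattice $\Lambda$ of size $n$ is a Markov chain on node sets $\Gamma_0=\{x_0\},\Gamma_1,\dots,\Gamma_T\subset\mathbb R^d$, each with at most $n$ points. The law $\mathbb P^\Lambda$ is obtained by running the chain and joining consecutive nodes by conditionally independent bridges. We require $\|\omega\|$ to be integrable under each bridge used.

**Definition 2.2** (*Multiscale problem*) Let $\mathbb U$ be a nonempty countable set of feasible action sequences $u=(u_0,\dots,u_{T-1})$. Let the cost $C$ satisfy

$$|C(u,\omega)-C(u,\omega')|\le\|\omega-\omega'\|,\qquad \sup_u|C(u,0)|<\infty.$$

The optimal value $v(\mathbb Q)$ is the infimum of $\mathbb E^{\mathbb Q}C(u,\xi)$ over $\mathbb U$-valued policies in which $u_t$ is a measurable function of $(\xi_s)_{s\le t}$. The problem is *multiperiod* if $u_0$ determines $u$.

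Countability is assumed to avoid questions of measurability. We study the worst-case errors

$$e_{\rm per}(\Lambda)=\sup_{\text{multiperiod problems}}|v(\mathbb P)-v(\mathbb P^\Lambda)|,\qquad e_{\rm ms}(\Lambda)=\sup_{\text{all problems}}|v(\mathbb P)-v(\mathbb P^\Lambda)|.$$

The first supremum can be restricted to problems with a single action sequence. So $e_{\rm per}(\Lambda)$ is the Wasserstein distance between $\mathbb P$ and $\mathbb P^\Lambda$ on $L^1[0,T]$.

### 2.2 A randomly shifted lattice

We work with Borel functions $V(\omega,y)$ on $L^1[0,1]\times\mathbb R^d$. For a measure $Q$ on paths, write $QV=\int V(\omega,\omega_1)\,Q(d\omega)$. The difference operator $\Delta_af(y)=f(y+a)-f(y)$ acts on the second argument of $V$. Let $\mathcal V$ be the class of $V$ with

$$|V(\omega,y)-V(\omega',y)|\le\langle y\rangle^8\|\omega-\omega'\|,\qquad |V(0,y)|\le\langle y\rangle^8.$$

No continuity in $y$ is required.

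**Definition 2.3** (*Smoothing property*) The model has the smoothing property if there are an integer $m\ge3$ and $r_0\in(0,1/2]$ such that, for all $x$ and $0<|a|\le r_0$:

- **(S1)** $|\Delta_a^mg(x)|\lesssim\langle x\rangle\,\varepsilon(|a|)$, where $g(x)=P_xV$ and $V$ is 1-Lipschitz in each argument;
- **(S2)** $|P_x^\circ\Delta_a^mV|\lesssim\langle x\rangle^9\varepsilon(|a|)$ for all $V\in\mathcal V$.

We assume this property for the rest of the section. Fix a smooth, radially nonincreasing function $\chi$ that equals 1 for $|y|\le1$ and 0 for $|y|\ge2$. Put $\chi_0=\chi$ and $\chi_j(y)=\chi(2^{-j}y)-\chi(2^{1-j}y)$ for $j\ge1$.

**Algorithm 2.1** Given a small $h>0$, let $h_j=4^jh$. Let $J$ be the largest index with $dm(m+2)h_J\le r_0$. For $t=0,\dots,T-1$, carry out the following steps with fresh random variables.

1. Draw $U$ uniformly from $[0,1)^d$, and define the rules $I_jf=h_j^d\sum_{y\in h_j(U+\mathbb Z^d)}f(y)$.
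2. For each $x\in\Gamma_t$, form the finite mixture of bridges
$$Q'_x=(P_x-P_x^\circ)+\sum_{j=0}^JI_j(\chi_j\beta_x).$$
Let $Z_x$ be its mass. Independently, draw $Y_x$ from the law of $\xi_1$ under $P_x$.
3. Put $Q_x=Q'_x/Z_x$ if $Z_x\ge1$, and $Q_x=Q'_x+(1-Z_x)P_{x,Y_x}$ otherwise.
4. Let $\Gamma_{t+1}$ be the set of endpoints used. The weights in $Q_x$ are the transition probabilities from $x$.

Level $j$ uses $O(2^{-jd}h^{-d})$ grid points, which are the same for all $x$. Each $x$ adds at most two further nodes. The lattice therefore has size $O(h^{-d})$.

Write $If=\int f\,dy$, and let $\mathbf E$ denote expectation over the random choices in the algorithm. Since $\mathbf EI_jf=If$,

$$\mathbf EQ_x\le2P_x.\tag{6}$$

In particular, almost surely all bridges used are integrable.

The error analysis needs two lemmas. For a signed measure $\zeta$ on paths with a finite first moment, let $\|\zeta\|_*$ be the supremum of $\int F\,d\zeta$ over 1-Lipschitz $F$ with $|F(0)|\le1$.

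**Lemma 2.1** *For $0<|a|\le r_0$,*
$$\int\langle y\rangle^8\|\Delta_a^m\beta_x(y)\|_*\,dy\lesssim\langle x\rangle^9\varepsilon(|a|).$$

*Proof* Since $L^1$ is separable, the supremum defining $\|\cdot\|_*$ can be taken over a fixed countable family. Choose $F_y$ in this family, measurably in $y$, attaining at least half of $\|\Delta_a^m\beta_x(y)\|_*$. Then $V(\omega,y)=\langle y\rangle^8F_y(\omega)$ belongs to $\mathcal V$. By a change of variables, the integral is at most $2P_x^\circ\Delta_{-a}^mV$. Apply (S2). □

Fix $L\ge1$; constants may now also depend on $L$. Let $\mathcal S$ be the class of $V$ that are $L$-Lipschitz in each argument and satisfy

$$|\Delta_a^mV(\omega,y)|\le L\langle y\rangle\varepsilon(|a|)\quad\text{for }0<|a|\le r_0.$$

Let $\bar{\mathcal S}$ consist of the real-valued pointwise infima of families in $\mathcal S$. Let $o_\rho(\omega,z)$ be the uniform distance, on the ball $B(z,\rho)$, from $V(\omega,\cdot)$ to the polynomials of degree less than $m$. Put $w(z)=\langle z\rangle^7$.

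**Lemma 2.2** *Let $|V(0,0)|\le1$ and $\rho':=\sqrt d\,\rho\le r_0$. If $V\in\mathcal S$, then $P_x^\circ(w\,o_\rho)\lesssim\langle x\rangle^9\varepsilon(\rho)$. If $V\in\bar{\mathcal S}$, the same holds with $\bar\varepsilon$ in place of $\varepsilon$.*

*Proof* We use the inequalities (W) and (M) from the Appendix. If $V\in\mathcal S$, then (W) gives $o_\rho(\omega,z)\lesssim\langle z\rangle\varepsilon(\rho)$, and (4) gives the claim.

Let $V\in\bar{\mathcal S}$. Apply (M) along lines to each member of the defining family, and then (W) with order two. On $B(z,\rho')$, each member is within $O(\langle z\rangle\bar\varepsilon(\rho))$ of an affine function. So $V(\omega,\cdot)$ is within the same distance of a concave function $f$, the infimum of these affine functions.

Let $\ell$ be a supporting affine function of $f$ at $z$, and put

$$\delta_if(z)=f(z+\rho'e_i)-2f(z)+f(z-\rho'e_i).$$

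The function $\ell-f$ is convex and nonnegative, and $B(z,\rho)$ lies in the convex hull of the points $z\pm\rho'e_i$. On this ball, $\ell-f$ is therefore at most the sum of its values at those points, which is $-\sum_i\delta_if(z)$. Consequently, for a constant $c_1$,

$$o_\rho(\omega,z)\le c_1\langle z\rangle\bar\varepsilon(\rho)-\sum_{i=1}^d\delta_iV(\omega,z).\tag{7}$$

Since $V$ is Lipschitz and $w$ is smooth,

$$|w\,\delta_iV-\delta_i(wV)|(\omega,z)\lesssim\rho^2w(z)(\|\omega\|+\langle z\rangle).$$

Consider the continuous function $s\mapsto\int(wV)(\omega,\omega_1+se_i)\,P_x^\circ(d\omega)$ on $[-1,1]$. It is bounded by $O(\langle x\rangle^8)$. The translates of $wV$ occurring here lie in a fixed multiple of $\mathcal V$, so (S2) bounds its $m$-th differences. By (M),

$$|P_x^\circ\delta_i(wV)|\lesssim\langle x\rangle^9\bar\varepsilon(\rho).$$

Multiply (7) by $w$, integrate, and use $\rho^2\lesssim\bar\varepsilon(\rho)$. □

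**Proposition 2.1** *For each $x$ there is a random variable $\eta_x\ge0$ with $\mathbf E\eta_x\lesssim\langle x\rangle^{10}\varepsilon(h)$ such that, almost surely,*
$$|Q_xV-P_xV|\lesssim\eta_x+\langle x\rangle^{10}\varepsilon(h)\quad\text{for all }V\in\mathcal S.$$
*The same inequality holds for all $V\in\bar{\mathcal S}$ with $\bar\varepsilon(h)$ on the right.*

*Proof* Let $\varepsilon_*$ stand for $\varepsilon$ or $\bar\varepsilon$, according to the class. Subtracting a constant, we may assume $|V(0,0)|\le1$. Then $|V(\omega,y)|\lesssim\|\omega\|+\langle y\rangle$.

*Step 1: a kernel adapted to the grid.* Fix $j$ and put $r=h_j$. Let $\varphi$ be the density of a sum of $m+2$ independent uniform vectors on $[0,1]^d$. Define

$$\psi(z)=\sum_{l=1}^m(-1)^{l+1}\binom ml(lr)^{-d}\varphi\Big(\frac z{lr}\Big).$$

Then $|\psi|\lesssim r^{-d}$, and $\psi$ is supported in $B(0,\rho)$ with $\rho=\sqrt d\,m(m+2)r$. The binomial formula gives

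$$\beta_x-\psi*\beta_x=(-1)^m\int\Delta_{-ra}^m\beta_x\,\varphi(a)\,da.\tag{8}$$

The Fourier transform of $\psi$ vanishes to order $m+2$ at every nonzero point of $(2\pi/r)\mathbb Z^d$. By Poisson summation,

$$(I_j-I)[\psi(\cdot-z)g]=0\tag{9}$$

for every $z$ and every polynomial $g$ of degree at most $m+1$.

*Step 2: the error at level $j$.* This error is

$$(I_j-I)\Big[y\mapsto\chi_j(y)\int V(\omega,y)\,\beta_x(y)(d\omega)\Big].$$

Split $\beta_x$ into $\beta_x-\psi*\beta_x$ and $\psi*\beta_x$. The first part contributes at most a constant times

$$\eta_{x,j}:=(I_j+I)\big[\chi_j\langle\cdot\rangle\|\beta_x-\psi*\beta_x\|_*\big],$$

which does not depend on $V$. On the support of $\chi_j$ we have $\langle y\rangle\gtrsim2^j$. Hence (8), Lemma 2.1 and (5) give

$$\mathbf E\eta_{x,j}\lesssim2^{-7j}\langle x\rangle^9\varepsilon(h_j)\le2^{-j}\langle x\rangle^9\varepsilon(h).$$

The second part contributes

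$$\int(I_j-I)\big[\psi(\cdot-\omega_1)\chi_jV(\omega,\cdot)\big]\,P_x^\circ(d\omega).$$

The integrand vanishes unless $\langle\omega_1\rangle\gtrsim2^j$. On $B(\omega_1,\rho)$, replace $\chi_j$ by its Taylor polynomial of degree two, and $V(\omega,\cdot)$ by a best polynomial approximation of degree less than $m$. By (9), the integrand is bounded by a constant times

$$2^{-7j}w(\omega_1)\big(o_\rho(\omega,\omega_1)+r^3(\|\omega\|+\langle\omega_1\rangle)\big).$$

By Lemma 2.2, (4) and (5), its integral is $O(2^{-j}\langle x\rangle^9\varepsilon_*(h))$.

*Step 3: summation.* The functions $\chi_0,\dots,\chi_J$ sum to one on $\{|y|\le2^J\}$, and $2^J\asymp h^{-1/2}$. By (4), the omitted tail contributes $O(2^{-6J}\langle x\rangle^7)=O(h^3\langle x\rangle^7)$. Therefore

$$|Q'_xV-P_xV|\lesssim\sum_j\eta_{x,j}+\langle x\rangle^9\varepsilon_*(h).$$

Taking $V=1$ shows that $\mathbf E|Z_x-1|\lesssim\langle x\rangle^9\varepsilon(h)$.

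*Step 4: normalization.* In both cases of step 3 of the algorithm,

$$|Q_xV-P_xV|\le|Q'_xV-P_xV|+|Z_x-1|\big(|P_xV|+|P_{x,Y_x}V|\big).$$

We may thus take

$$\eta_x=\sum_j\eta_{x,j}+|Z_x-1|\Big(\langle x\rangle+\langle Y_x\rangle+\int\|\omega\|\,P_{x,Y_x}(d\omega)\Big).$$

The bound on $\mathbf E\eta_x$ follows because $Y_x$ is independent of $Z_x$. □

**Theorem 2.1** *Assume the smoothing property. With probability at least $1/2$, Algorithm 2.1 produces a lattice of size $O(h^{-d})$ that satisfies both $e_{\rm per}(\Lambda)\lesssim\varepsilon(h)$ and $e_{\rm ms}(\Lambda)\lesssim\bar\varepsilon(h)$.*

*Proof* Write $\oplus$ for concatenation in $L^1$. The Bellman functions of a problem are $V_T=C$ and

$$V_t(u_{<t},\omega,x)=\inf_{u_t}P_x\big[V_{t+1}(u_{\le t},\omega\oplus\cdot\,,\cdot)\big],\qquad\omega\in L^1[0,t].$$

The infimum is over actions that admit a feasible continuation. Define $V_t^\Lambda$ on the nodes in the same way, with $Q_x$ in place of $P_x$. Then $v(\mathbb P)=V_0(x_0)$ and $v(\mathbb P^\Lambda)=V_0^\Lambda(x_0)$.

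By (4) and backward induction, each $V_t$ is 1-Lipschitz in $\omega$ and Lipschitz in $x$, uniformly over all problems. By (S1), the expression under the infimum has $m$-th differences in $x$ of order $\langle x\rangle\varepsilon(|a|)$. Hence, for a suitable $L$, all the functions $V_{t+1}(u_{\le t},\omega\oplus\cdot\,,\cdot)$ lie in $\bar{\mathcal S}$. If $\mathbb U$ is a singleton, they lie in $\mathcal S$.

Let $D_t(x)=\sup_{u,\omega}|V_t-V_t^\Lambda|(u_{<t},\omega,x)$. Proposition 2.1 gives

$$D_t(x)\le\int D_{t+1}(\omega_1)\,Q_x(d\omega)+O\big(\eta_x+\langle x\rangle^{10}\varepsilon_*(h)\big).$$

Let $\pi_t$ be the law of the chain at stage $t$. Iterating and using $\varepsilon\le2\bar\varepsilon$, we get $e_{\rm per}\lesssim\Theta\,\varepsilon(h)$ and $e_{\rm ms}\lesssim\Theta\,\bar\varepsilon(h)$, where

$$\Theta=\sum_{t<T}\sum_{x\in\Gamma_t}\pi_t(x)\Big(\frac{\eta_x}{\varepsilon(h)}+\langle x\rangle^{10}\Big)$$

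and each $\eta_x$ is the variable of the corresponding stage. The random choices at stage $t$ are independent of $\pi_t$. By (6), $\mathbf E\pi_t$ is at most $2^t$ times the law of $\xi_t$. Thus $\mathbf E\Theta\lesssim1$, and Markov's inequality completes the proof. □

## 3 Smoothing by bridge processes

To verify Definition 2.3, we change the path in small steps near one end of the period. A step close to that end has little effect in $L^1$. A step further away leaves more noise available for smoothing.

### 3.1 Processes with a diffusion part

**Proposition 3.1** *Models (D) and (L1) have the smoothing property with $m=4$.*

*Proof* Here $\varepsilon(r)\asymp r^3$. For $s\le1$, $|a|\le1$ and fixed $q\ge0$, the transition density satisfies

$$\int\langle y\rangle^q\Big(\big|\Delta_a^4[p_s(\cdot,y)](x)\big|+\big|\Delta_a^4[p_s(x,\cdot)](y)\big|\Big)dy\lesssim\langle x\rangle^q|a|^4s^{-2}.\tag{10}$$

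For bounded coefficients this follows from (G) in the Appendix. For affine drift, $p_s$ is Gaussian with covariance comparable to $s$ times the identity. In (L1) it is such a Gaussian convolved with a law with bounded moments. In these two cases (10) follows by differentiation.

Put $s_k=4^{-k}$, and let $k_*$ be the largest index with $s_{k_*}\ge|a|^2$. We use the decomposition

$$V(\xi,y)=V(\xi^0,y)+\sum_{k=1}^{k_*}\big[V(\xi^k,y)-V(\xi^{k-1},y)\big]+\big[V(\xi,y)-V(\xi^{k_*},y)\big]\tag{11}$$

with two choices of modified paths $\xi^k$.

For (S2), let $\xi^k_t=\xi_{t\wedge(1-s_k)}$. By (4), the $L^2$ norm of $\|\xi-\xi^k\|$ is $O(\langle x\rangle s_k^{3/2})$. Given the path up to time $1-s_k$, the $k$-th bracket is a fixed function of $y$, bounded by $\langle y\rangle^8\|\xi^k-\xi^{k-1}\|$. Move $\Delta_a^4$ onto the density $p_{s_k}(\xi_{1-s_k},\cdot)$. By (10) and the Cauchy–Schwarz inequality, this bracket contributes $O(\langle x\rangle^9|a|^4s_k^{-1/2})$. The first term obeys the same bound with $k=0$. The last bracket contributes $O(\langle x\rangle^9|a|^3)$ directly. Summing gives (S2).

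For (S1), assume $V(0,0)=0$, let $\xi^k_t=\xi_{t\vee s_k}$, and put $y=\xi_1$ in (11). The $k$-th bracket now depends only on the path from time $s_k$ on. Its expectation is

$$\int p_{s_k}(x,z)f_k(z)\,dz,\qquad\text{where }|f_k(z)|\lesssim\langle z\rangle s_k^{3/2}.$$

The first term has the same form with $k=0$. By (10), the fourth differences in $x$ are $O(\langle x\rangle|a|^4s_k^{-1/2})$. The last bracket has expectation $O(\langle x\rangle|a|^3)$. Summing gives (S1). □

### 3.2 Pure jump processes

Freezing the path would remove large jumps, which can cost too much. We move small parts of individual jumps instead.

**Lemma 3.1** *Let $Z$ have finite moments and a density $f$ satisfying (3). Let $D:[0,1]\to[0,1]$ be measurable. For $V\in\mathcal V$ and $|a|\le1$,*
$$|\mathbb E\,\Delta_aV(\omega+ZD,\,y+Z)|\lesssim|a|\langle y\rangle^8(1+\|\omega\|).$$

*Proof* Replacing $V(\omega+ZD,y+Z+a)$ by $V(\omega+(Z+a)D,y+Z+a)$ changes the expectation by $O(|a|\langle y\rangle^8)$. What remains is

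$$\int V(\omega+zD,y+z)\,\big(f(z-a)-f(z)\big)\,dz.$$

Here $|V|\lesssim\langle y\rangle^8\langle z\rangle^9(1+\|\omega\|)$, so (3) applies. □

**Lemma 3.2** *Let $B_1,B_2,\dots$ be independent and uniform on $\{-\frac12,\frac12\}$, and let $S_k=B_1+\dots+B_k$. For fixed $m\ge1$, every $k\ge0$ and every function $f$,*
$$|\mathbb E\,\Delta_1^mf(S_k)|\lesssim(k+1)^{-m/4}\Big(\sum_{l=0}^m\mathbb Ef(S_k+l)^2\Big)^{1/2}.$$

*Proof* Let $b_k$ be the probability function of $S_k$. The expectation equals $\sum_jf(j)\Delta_{-1}^mb_k(j)$. By unimodality,

$$\|\Delta_{-1}b_k\|_{\ell^1}=2\max b_k\lesssim(k+1)^{-1/2}.$$

Write $b_k$ as a convolution of $m$ such functions with indices at least $\lfloor k/m\rfloor$. This gives $\|\Delta_{-1}^mb_k\|_{\ell^1}\lesssim(k+1)^{-m/2}$. Also $|\Delta_{-1}^mb_k(j)|\le2^m\sum_{l=0}^mb_k(j-l)$. Apply the Cauchy–Schwarz inequality with the weights $|\Delta_{-1}^mb_k(j)|$. □

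**Proposition 3.2** *Models (L2), (L3) and (L4) have the smoothing property.*

*Proof* In (L4) we have $\varepsilon(r)\asymp r$, and (S1) holds because $P_xV$ is Lipschitz in $x$. For (S2), condition on everything except the size $Z$ of the last jump. Let $D$ be the indicator of the time interval from that jump on. Apply Lemma 3.1 to $\Delta_a^{m-1}V$, which lies in a fixed multiple of $\mathcal V$.

Now consider (L2) and (L3). Take $m\ge12$, and in (L2) also $m\ge4+4/\delta$. Put $r=|a|$. By (2), there is a measure $\Pi_a$ of mass $\lambda\asymp K(r)$ such that both $\Pi_a$ and its translate by $a$ are dominated by $\Pi$. Their average is then dominated by $\Pi$ as well.

Thus $X$ has an independent compound Poisson component of rate $\lambda$ with jumps $\zeta_i+a/2+aB_i$. Here $\zeta_i$ has law $\Pi_a/\lambda$, and the $B_i$ are as in Lemma 3.2 and independent of everything else. Call these jumps *marked*.

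For a Poisson process of rate $\lambda\gtrsim1$, let $\tau_k$ be the $k$-th arrival time and $N$ the number of arrivals in an interval of fixed positive length. We use the standard bounds

$$\mathbb E\tau_k^4\lesssim(k/\lambda)^4,\qquad \mathbb E(N+1)^{-q}\lesssim\lambda^{-q}\quad(q>0\text{ fixed}).\tag{12}$$

For both (S1) and (S2) we define paths $\xi^0=\xi,\xi^1,\dots,\xi^N$ with $\|\xi^{k-1}-\xi^k\|\le r\tau_k$, and write

$$V(\xi,y)=\sum_{k=1}^N\big[V(\xi^{k-1},y)-V(\xi^k,y)\big]+V(\xi^N,y).\tag{13}$$

*Proof of (S1).* Let $\tau_1<\dots<\tau_N$ be the marked times in $[0,1]$, and put

$$\xi^k=\xi+a\sum_{i\le k}B_i1_{[0,\tau_i)}.$$

The pair $(\xi^k,\xi_1)$ depends on $x,B_1,\dots,B_k$ only through $x+aS_k$. Condition on everything except $B_1,\dots,B_{k-1}$. At $y=\xi_1$, the $k$-th bracket in (13) is then a function of $x+aS_{k-1}$, bounded by $r\tau_k$. By Lemma 3.2 and (12), it contributes $O(k^{1-m/4}r/\lambda)$ to $\Delta_a^mg(x)$. These bounds sum to $O(r/\lambda)=O(\varepsilon(r))$.

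The last term of (13) is a 2-Lipschitz function of $x+aS_N$. Apply Lemma 3.2 with $m-1$ to its first difference, which is at most $2r$. The contribution is $O(r\lambda^{-(m-1)/4})=O(r/\lambda)$.

*Proof of (S2).* Put $t_0=0$ in (L2) and $t_0=1/\theta$ in (L3). Mark jumps only in $(t_0,1]$. Number the marked times backwards as $1-\tau_1>\dots>1-\tau_N$, and put

$$\xi^k=\xi-a\sum_{i\le k}B_i1_{[1-\tau_i,1]}.$$

Now $\xi^k$ does not depend on $B_1,\dots,B_k$, and $\xi_1=\xi_1^k+aS_k$. Condition on everything except $B_1,\dots,B_{k-1}$, and apply Lemma 3.2. Up to a constant, the $k$-th bracket contributes at most

$$k^{-m/4}r\,\big(\mathbb E[1_{k\le N}\tau_k^2\langle\xi_1\rangle^{16}]\big)^{1/2}\lesssim k^{1-m/4}\langle x\rangle^8r/\lambda.$$

These bounds are again summable.

It remains to bound $\mathbb E\,\Delta_a^mV(\xi^N,\xi_1)$. The path $\xi^N$ is obtained from $\xi$ by averaging over the $B_i$. By Jensen's inequality, the moments of $\|\xi^N\|$ are bounded by those of $\|\xi\|$. In (L2), Lemma 3.2 and (12) give the bound $O(\langle x\rangle^9\lambda^{-m/4})$. This is $O(\langle x\rangle^9r/\lambda)$, because $\lambda\gtrsim r^{-\delta}$.

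In (L3), the positive gamma component stopped at $t_0$ has the form $ZD$. Here $Z$ is exponential, and $D$ is an independent increasing path that equals 1 from $t_0$ on. Thus $\xi^N=Y+ZD$, with $Z$ independent of $Y$, $D$, $N$ and the $B_i$. Averaging over $Z$ turns $\Delta_a^mV(\xi^N,\xi_1)$ into $\Delta_1^{m-1}f(S_N)$, where

$$f(j)=\mathbb E_Z\,\Delta_aV(Y+ZD,\,Y_1+Z+aj).$$

By Lemma 3.1, $|f(S_N+l)|\lesssim r\langle\xi_1-Z\rangle^8(1+\|Y\|)$ for $0\le l<m$. Lemma 3.2 and (12) give the bound $O(\langle x\rangle^9r\lambda^{-(m-1)/4})$, which suffices. □

## 4 Lower bounds and examples

In this section $\Lambda$ is an arbitrary lattice of size $n$, and $h=n^{-1/d}\le1/2$.

**Lemma 4.1** *Suppose that the law of $Z$ has a nonzero absolutely continuous part. There are $R>0$ and $c_0\in(0,1]$, independent of $n$, such that every set $A$ of at most $n$ points satisfies*
$$\operatorname{Prob}\big(|Z|<R,\ \operatorname{dist}(Z,A)\ge c_0h\big)\ge c_0.$$

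*Proof* The law dominates a nonzero measure with bounded density and bounded support. The union of $n$ balls of radius $c_0h$ has volume $O(c_0^d)$. Take $c_0$ small. □

**Lemma 4.2** *For a Lévy process, let $b(r)$ be the drift in the Lévy–Itô decomposition with truncation level $r$. If $tK(r)\le\gamma\le1$, then*
$$\mathbb E\big[|X_t-tb(r)|\wedge r\big]\le2\sqrt\gamma\,r.$$

*Proof* A jump larger than $r$ occurs by time $t$ with probability at most $tK(r)$. Otherwise $X_t-tb(r)$ equals the sum of the Gaussian part and the compensated small jumps. That sum has second moment at most $tr^2K(r)$. □

### 4.1 Multiperiod problems

**Proposition 4.1** *In each of the models (D) and (L1)–(L4), $e_{\rm per}(\Lambda)\gtrsim\varepsilon(h)$.*

*Proof* Write $e=e_{\rm per}(\Lambda)$, and take $R$ and $c_0$ from Lemma 4.1 for $Z=\xi_1$.

*Lévy models.* Fix $\gamma>0$ with $8\sqrt\gamma\le c_0^2$ and $2\gamma\le K(1)$. Put $\tau=\gamma/K(h)\le1/2$ and $b=b(h)$. For $s\le\tau$, the functional

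$$F_s(\omega)=\int_0^{1/2}\big(|\omega_{t+s}-\omega_t-sb|\wedge h\big)\,dt$$

is 2-Lipschitz. By cyclic invariance, all increments of length $s$ within the first period have the same law, under $\mathbb P^\Lambda$ as well as under $\mathbb P$. Testing with $F_s$ and using Lemma 4.2 therefore gives

$$\mathbb E^\Lambda\big[|\xi_1-\xi_{1-s}-sb|\wedge h\big]\le2\sqrt\gamma\,h+4e.$$

Next, test with the 1-Lipschitz functional

$$F(\omega)=\int_0^\tau\big(\operatorname{dist}(\omega_{1-s}+sb,\Gamma_1)\wedge h\big)\,ds.$$

Under $\mathbb P^\Lambda$ we have $\xi_1\in\Gamma_1$, so $\mathbb E^\Lambda F\le\tau(2\sqrt\gamma\,h+4e)$. Lemmas 4.1 and 4.2 give $\mathbb EF\ge\tau(c_0^2-2\sqrt\gamma)h$. Hence $(1+4\tau)e\ge c_0^2\tau h/2$, which proves the claim.

*Diffusions.* Let $B=B(0,R+1)$ and $f(z)=\operatorname{dist}(z,\Gamma_1\cup B^c)\wedge h$. By Lemma 4.1 and (4),

$$\mathbb Ef(\xi_{1-s})\ge c_0^2h-O(\sqrt s).$$

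For $z\in B$ and all $y$, we have $p_1(x_0,y)\gtrsim e^{-c_1|y-z|^2}$ for some $c_1$. This follows from (G), or from the explicit density when the drift is affine. Together with the Gaussian upper bound, it shows that for small $s$ the density of $\xi_{1-s}$ under $P_{x_0,y}$ satisfies

$$\frac{p_{1-s}(x_0,z)\,p_s(z,y)}{p_1(x_0,y)}\lesssim s^{-d/2}e^{-c_2|y-z|^2/s}\qquad(z\in B),$$

with $c_2>0$ and uniformly in $y$. For $y\in\Gamma_1$ we have $f(z)\le|z-y|1_B(z)$. Thus $\mathbb E^\Lambda f(\xi_{1-s})\lesssim\sqrt s$. Testing with $\int_0^{\gamma h^2}f(\omega_{1-s})\,ds$, for a small fixed $\gamma$, gives $e\gtrsim h^3$. □

### 4.2 Multiscale problems

A decision maker on the lattice faces at most $n$ different futures at time 1, so $n$ actions serve as well as a continuum. In the true model they do not.

**Proposition 4.2** *In each of the models (D) and (L1)–(L4), $e_{\rm ms}(\Lambda)\gtrsim\bar\varepsilon(h)$.*

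*Proof* We use problems with one decision $u\in\mathbb R^d$, made at time 1. The cost $c(u,\omega)$ depends on the path in the second period, which we index by $[0,1]$. Put $g(y,u)=\int c(u,\omega)\,P_y(d\omega)$. Below we construct $c$, and a map $M$ independent of $h$, with three properties:

1. For bounded $u$, the cost is Lipschitz in $\omega$, uniformly in $h$.
2. The law of $M(\xi_1)$ has a nonzero absolutely continuous part.
3. The function $g(y,\cdot)$ is continuous, and
$$g(y,u)-g(y,M(y))\gtrsim\frac{\bar\varepsilon(h)}{h^2}\,\big(|u-M(y)|\wedge h\big)^2.\tag{14}$$

Take $R$ from Lemma 4.1 for $Z=M(\xi_1)$, and let $\mathbb U$ be the set of rational points of $B(0,R)$. Fix $\eta>0$. For each node of $\Gamma_1$, choose an action in $\mathbb U$ that is $\eta$-optimal in the lattice model. Let $A$ be the set of these at most $n$ actions.

Write $v_A$ and $v_{\mathbb U}$ for the values with the two action sets. By construction, $v_A(\mathbb P^\Lambda)\le v_{\mathbb U}(\mathbb P^\Lambda)+\eta$. On the other hand, $A\subset\mathbb U$, so (14) and Lemma 4.1 give

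$$v_A(\mathbb P)-v_{\mathbb U}(\mathbb P)\ge\mathbb E\Big[1_{|M(\xi_1)|<R}\Big(\min_{u\in A}g(\xi_1,u)-g(\xi_1,M(\xi_1))\Big)\Big]\gtrsim\bar\varepsilon(h).$$

For small $\eta$, one of the two problems has an error $\gtrsim\bar\varepsilon(h)$. Dividing the cost by its Lipschitz constant proves the proposition. It remains to construct $c$ and $M$.

*Diffusions.* For a small fixed $s$, put

$$c(u,\omega)=\frac{|u|^2}2-\frac us\cdot\int_0^s\omega_t\,dt,\qquad M(y)=\frac1s\int_0^s\mathbb E_y\xi_t\,dt.$$

By the equation for $\xi$ and (4), $M-\mathrm{id}$ has Lipschitz constant $O(s)$. So $M$ is bi-Lipschitz, and $M(\xi_1)$ has a density. The left side of (14) equals $|u-M(y)|^2/2$, and $\bar\varepsilon(h)\le h^2$.

*Lévy models.* Let $M(y)=y$, $\gamma=\min\{1/16,K(1)\}$ and $t_1=\gamma/K(1)\le1$. For $t\le t_1$, put

$$\ell_t=\min\{r\in[h,1]:tK(r)\le\gamma\},\qquad \phi_t(z)=\big(\ell_t^2+|z-tb(\ell_t)|^2\big)^{1/2}.$$

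Define

$$H(z)=\int_0^{t_1}\mathbb E\phi_t(z+X_t)\,dt,\qquad c(u,\omega)=\int_0^{t_1}\phi_t(\omega_t-u)\,dt+\nabla H(0)\cdot u.$$

The cost is 1-Lipschitz in $\omega$. With $z=y-u$, the left side of (14) equals $H(z)-H(0)-\nabla H(0)\cdot z$.

Each $\phi_t$ is convex. Within distance $2\ell_t$ of $tb(\ell_t)$, the smallest eigenvalue of its Hessian is at least $5^{-3/2}/\ell_t$. By Lemma 4.2, $|X_t-tb(\ell_t)|<\ell_t$ with probability at least $1/2$. For $|z|\le h$, the smallest eigenvalue of $\nabla^2H(z)$ is therefore at least a constant times

$$\int_0^{t_1}\frac{dt}{\ell_t}\ \ge\ \int_h^1\operatorname{Leb}\{t\le t_1:\ell_t\le r\}\,\frac{dr}{r^2}\ =\ \gamma\int_h^1\frac{dr}{r^2K(r)}.$$

This proves (14) for $|z|\le h$. Convexity of $H$ extends it to all $z$. □

### 4.3 The optimal rates

**Theorem 4.1** *Let $\xi$ belong to one of the classes (D) and (L1)–(L4), and fix $T\ge2$. Put $h=n^{-1/d}$. As $n\to\infty$, the infima over lattices of size $n$ satisfy*
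$$\inf_\Lambda e_{\rm per}(\Lambda)\asymp\frac h{K(h)},\qquad \inf_\Lambda e_{\rm ms}(\Lambda)\asymp h^2\int_h^1\frac{dr}{r^2K(r)}.$$
*Algorithm 2.1, run with a suitable constant multiple of $h$, attains both orders with probability at least $1/2$.*

*Proof* The upper bounds follow from Theorem 2.1, Propositions 3.1 and 3.2, and (5). The lower bounds are Propositions 4.1 and 4.2. □

*Example* (Stable-like jumps) Let $0<\alpha<2$, let $\Sigma=0$, and assume finite moments. Suppose that near zero $\nu(z)\lesssim|z|^{-d-\alpha}$, with the reverse inequality on an open cone. Then $K(r)\asymp r^{-\alpha}$. The cone contains a ball $B(z_0,2)$, and integrating over $B(|a|z_0,|a|)$ verifies (2). So the model is in (L2). This covers the tempered stable, inverse Gaussian and normal inverse Gaussian rows of Table 1. Within this family, intermediate decisions worsen the order exactly when $\alpha\ge1$.

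*Example* (Compound Poisson processes) Condition (3) holds for normal and exponential jumps, and for gamma jumps of shape at least one. These are among the cases for which [9] gives a bridge simulation algorithm. Both errors have order $n^{-1/d}$, so here the bridges bring no gain in order.

### 4.4 Comparison with other approaches

- *Nested distance* Consider the nested distance with respect to the decision times and the cost $\|\omega-\omega'\|$. Under an admissible coupling, conditioning on both histories up to time 1 preserves the conditional law of each future. By Jensen's inequality, the transport cost is at least the expected distance between the two conditional means of $\int_1^{1+s}\xi_t\,dt$. On the lattice this mean takes at most $n$ values. In the true model, for small fixed $s$, it is a bi-Lipschitz image of $\xi_1$. By Lemma 4.1, the nested distance is $\gtrsim n^{-1/d}$ for every lattice. Outside (L4), it therefore cannot yield either upper bound of Theorem 4.1.

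- *Optimal quantization* Let $\xi$ be Brownian motion. Suppose the first stage has the law of an $n$-valued variable $\hat\xi$ with $\mathbb E[\xi_1\mid\hat\xi]=\hat\xi$, as holds for optimal quadratic quantizers. The function
$$g(y)=\iint_0^1\langle\omega_s\rangle\,ds\,P_{x_0,y}(d\omega)$$
has a continuous, positive definite Hessian. Stationarity and Lemma 4.1 give
$$e_{\rm per}\ge\mathbb E\big[g(\xi_1)-g(\hat\xi)-\nabla g(\hat\xi)\cdot(\xi_1-\hat\xi)\big]\gtrsim\mathbb E\big[1_{|\xi_1|<R}(|\xi_1-\hat\xi|\wedge1)^2\big]\gtrsim n^{-2/d}.$$
Such lattices miss the optimal multiperiod order $n^{-3/d}$.

- *Other interpolation rules* The proof of Proposition 4.2 does not use the bridges. It applies to every model with integrable paths in which the conditional law of the second period, given the first, takes at most $n$ values. No such model improves the multiscale order.

## 5 Conclusion

We have determined the optimal worst-case accuracy of scenario lattices with bridge interpolation, for $L^1$-Lipschitz costs and the models (D) and (L1)–(L4). The gain over the quantization order $n^{-1/d}$ depends on how fast the process spreads at small scales, and on whether decisions are made at the nodes.

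The horizon is fixed, and our constants may grow exponentially with it. Bridge expectations are treated as exact, so any simulation error must be added. Barrier costs and costs evaluated at single times are not $L^1$-Lipschitz. Geometric Brownian motion is covered only for costs that are Lipschitz in the log-price. The Cox–Ingersoll–Ross model, heavy-tailed Lévy processes and gamma processes of shape at most one are not covered.

## Appendix

We use three classical results.

**(W) Whitney's inequality** [6]. Let $f$ be continuous on a closed ball $B\subset\mathbb R^d$. Its uniform distance on $B$ from the polynomials of degree less than $k$ is at most
$$c(d,k)\sup\{|\Delta_a^kf(y)|:\ y,\,y+ka\in B\}.$$

**(M) Marchaud's inequality** [7, Ch. 2, Thm. 8.1]. Let $f$ be continuous on $[-1,1]$. Let $\Omega_k(t)$ be the supremum of the absolute values of its $k$-th differences with step at most $t$. For $m\ge3$ and $t\le1/2$,
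$$\Omega_2(t)\le c(m)\,t^2\Big(\int_t^1\frac{\Omega_m(s)}{s^3}\,ds+\sup|f|\Big).$$
In particular, suppose that $|f|\le c_1$ and $\Omega_m(s)\le c_1\varepsilon(s)$ for $s\le r_0$. Then $\Omega_2(t)\lesssim c_1\bar\varepsilon(t)$.

**(G) Gaussian bounds** [1], [8, Ch. 9]. Consider a uniformly elliptic diffusion whose coefficients are bounded together with all their derivatives. For $0<s\le1$, every derivative of $p_s(x,y)$ of fixed order $k\ge0$ in $x$ or in $y$ is
$$O\big(s^{-(d+k)/2}e^{-c|x-y|^2/s}\big)$$
for some $c>0$. Moreover, $p_1(x,y)\gtrsim e^{-c'|x-y|^2}$ for some $c'$. For the construction of bridges from transition densities, see [2].
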